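# Phantom Compliance Types: Instrumental Variables When Takeup Is Coordinated Across the Whole Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** I study encouragement designs in which the compliance type of each of $N$ units may depend on the instruments of all other units. No clusters, network or decay conditions are assumed. Instead, a directed graph lists the changes of type that another unit's instrument may cause; joint compliers and cross-defiers are two of its possible arrows. With independently randomized binary instruments, the sample behaves like a sample of independent units with a larger set of types. These are obtained by splicing together types that are mutually reachable in the graph.

Suppose also that outcomes are bounded and depend only on a unit's own treatments, and that each type is held by a fixed share of units immune to spillovers. For every finite model I give a necessary and sufficient condition for some estimator to converge, uniformly, to the range of the unit-level mean effects. For interaction effects, and for one binary treatment with a monotone binary instrument, I determine the minimax error for every graph. It is of order $N^{-1/2}$, $N^{-1/4}$ or $1$.

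## 1 Introduction

An instrumental variable (IV) analysis of an experiment with noncompliance begins with a list of compliance types. Imbens and Angrist (1994) strike defiers from the list and obtain a local average treatment effect. Blackwell (2017) further requires each of two treatments to respond only to its own instrument and obtains a local average interaction effect. In both cases a unit's type is a fixed attribute, which no other unit's assignment can change.

Kormos, Lieli and Huber (2025; henceforth KLH) give up this premise within pairs. Their *joint compliers* start responding to their own instrument when the partner's is switched on, and their *cross-defiers* stop responding. KLH show how such behavior mixes treatment interaction with treatment effect heterogeneity. Coordination ends at the boundary of the pair, however, so averaging over pairs recovers population moments. An experiment run on one campus or in one labor market may have no such boundary.

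This paper asks which restrictions on compliance types suffice when the whole sample is a single group. The setting has three features.

(i) Each unit receives several binary instruments and takes one of finitely many treatment combinations. A unit may itself be a pair.

(ii) A unit's outcome depends only on its own treatment combination, with arbitrary heterogeneity and interaction.

(iii) A unit's type may depend on everybody else's instruments. The analyst restricts the kinds of change that can occur, but not who affects whom.

**Example 1.** Angrist, Lang and Oreopoulos (2009) offer tutoring and financial incentives to students on one campus. A friend's offer may persuade a student to accept her own. A stranger's offer may crowd the sessions and persuade her to decline it. She then acts as a joint complier toward the first person and as a cross-defier toward the second. ∎

**Example 2.** There is one treatment, and offers are made by fair coin tosses. Each unit is an always-taker if an even number of *other* units have offers, and a never-taker otherwise. Nobody is ever a defier. Yet with probability $1/2$, at every sample size, exactly the units without offers take the treatment. This is a familiar hat-guessing puzzle. ∎

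The apparent defiers in Example 2 are *phantom* types: they appear in the data although no unit belongs to them. The example uses abrupt changes in both directions, so one might hope that milder restrictions remove the problem. I determine when they do.

First, I characterize the phantom types in every finite model. They are the splices of types that can be reached from each other through spillovers (Theorem 1).

Second, I show that a treatment contrast can be estimated consistently if and only if some IV formula weights it properly after the phantom types are added. When it can, the error is $O(N^{-1/4})$ (Theorem 2). Here and below, error means worst-case expected distance from the range of the unit-level mean effects, under bounded outcomes and a first stage condition. The lower bounds apply to every estimator.

Third, for interaction effects I find the minimax rate for every spillover graph (Theorem 3). In the $2\times2$ design with one-sided noncompliance and separate takeup decisions, stand-alone effects keep the rate $N^{-1/2}$ under all spillovers. Any admissible change of type slows the interaction to $N^{-1/4}$ at best, and any cycle of changes rules out consistency.

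Fourth, I classify all 64 spillover graphs for one binary treatment with a monotone binary instrument (Theorem 4). Three compliance assumptions used for pairs, when imposed between every two units, fall into three different regimes.

Section 2 reviews related work and Section 3 sets up the framework. Section 4 states the results, Section 5 applies them to the $2\times2$ design, and Section 6 concludes. All proofs are in the appendices.

## 2 Related literature

Most work on noncompliance with interference uses separate groups. Examples include Kang and Imbens (2016), Imai, Jiang and Malani (2021), Vazquez-Bare (2023) and KLH. Nibbering and Oosterveen (2025) allow each unit a small number of known peers. I take the vocabulary of compliance types from these papers, especially from KLH, whose Appendix B admits a wide range of non-monotone spillovers.

The closest paper on a single population is Hoshino and Yanagi (2024). They interpret Wald-type ratios of expectations under unknown interference. For estimation they assume, following Leung (2022), that interference decays with network distance. Sävje, Aronow and Hudgens (2021) obtain consistency in experiments by limiting the amount of interference. My variance bound (Lemma A.1(a)) is a standard Efron–Stein calculation in the same spirit. Choi (2017) uses monotonicity in place of network restrictions to construct one-sided confidence bounds. I am not aware of an earlier characterization of the type restrictions that permit estimation without a limit on the amount of interference.

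For independent units, Goff (2024) and Navjeevan, Pinto and Santos (2023) characterize identification through linear conditions on the set of types. Definition 2 below is a version of these conditions with nonnegative weights. The insistence on such weights follows Blandhol et al. (2022) and Bhuller and Sigstad (2024). My results determine the set of types on which the conditions must be checked when takeup is coordinated.

The proofs borrow several ideas:

- The bound on the total influence of a monotone Boolean function is classical (O'Donnell 2014).
- The overlapping random pools in Lemma B.3 are inspired by the random monotone sets of Talagrand (1996).
- Lemma B.1 uses an exponential race, as in the channel simulation of Li and El Gamal (2018). It combines the race with a ramp in the winning margin. Similar ramps have been used in lower bounds for uniformly stable learning algorithms (see Bousquet, Klochkov and Zhivotovskiy 2020 for that problem), and I claim no priority for the device.

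## 3 A potential outcome framework for one large group

### 3.1 Variable definitions

Unit $i\in\{1,\dots,N\}$ receives instruments $Z_i\in\mathcal Z=\{0,1\}^K$ and takes a treatment $D_i$ in a finite set $\mathcal D$. For the pairs of KLH, $K=2$ and $\mathcal D=\{00,10,01,11\}$. Bold letters collect variables over units, and $|z|$ is the number of ones in $z\in\mathcal Z$.

A *takeup rule* is a fixed, unknown map $\mathbf D:\mathcal Z^N\to\mathcal D^N$, and $D_i=D_i(\mathbf Z)$. The analyst observes one realization of $(Y_i,D_i,Z_i)_{i\le N}$.

**Assumption 1** [IV]. (i) $Y_i=Y_i(D_i)$. The vectors $(Y_i(d))_{d\in\mathcal D}\in[0,1]^{\mathcal D}$ are independent across units and independent of $\mathbf Z$. (ii) The $NK$ instruments are independent, with known $P(Z_{ik}=1)=\pi_k\in(0,1)$.

Potential outcomes need not be identically distributed and may be constants. Write $\pi(z)=P(Z_i=z)$ and $\mu_i(d)=E[Y_i(d)]$. The means $\mu_i$ may be related to the takeup rule in any way, so takeup is endogenous.

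### 3.2 Parameters of interest

A *contrast* is a nonzero vector $\gamma\in\mathbb R^{\mathcal D}$ whose entries sum to zero. The effect for unit $i$ is $\theta_i=\gamma\cdot\mu_i$. The leading cases are the treatment effect $\mu_i(1)-\mu_i(0)$ and the interaction effect $\mu_i(11)-\mu_i(10)-\mu_i(01)+\mu_i(00)$.

With spillovers there are many candidate definitions of a local average effect. All those with nonnegative weights lie between the smallest and largest $\theta_i$. I therefore study

$$R_N=\inf_{\hat\theta}\ \sup\ E\Big[\operatorname{dist}\big(\hat\theta,\ [\min_i\theta_i,\max_i\theta_i]\big)\Big].$$

The infimum is over all estimators. The supremum is over all takeup rules and outcome distributions satisfying Assumption 1 and Assumptions 2 and 3 below. A lower bound on $R_N$ applies to every convex average of the effects, fixed or random. In the two leading cases I also state which average is recovered.

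Constants $C$ may depend on the fixed features of the model, but not on $N$, the takeup rule or the outcomes. The symbol $\asymp$ denotes equality of order as $N\to\infty$.

### 3.3 Compliance types

A *type* is a map $t:\mathcal Z\to\mathcal D$. Given the other units' instruments, the type of unit $i$ is the map

$$T_i(\mathbf z_{-i}):\ z\mapsto D_i(z,\mathbf z_{-i}).$$

The realized type is $T_i=T_i(\mathbf Z_{-i})$. Fix a set $G$ of admissible types and a directed graph $H$ on $G$ without loops, called the *spillover graph*.

**Assumption 2** [Spillovers]. $T_i(\mathbf z_{-i})\in G$ for all $i$ and $\mathbf z_{-i}$. When one instrument of another unit is switched from 0 to 1, the type of unit $i$ stays the same or moves along one arrow of $H$.

**Assumption 3** [First stage]. For a fixed $\rho\in(0,1/|G|)$ and each $t\in G$, at least $\rho N$ units have type $t$ whatever the other units' instruments are.

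I call these units *stable*. The analyst does not know who they are.

For one binary instrument and treatment, let $G=\{n,c,a\}$ consist of the never-taker, the complier and the always-taker. Each of the six possible arrows is then a known pattern of behavior toward a partner. In the table, the first argument is the unit's own instrument.

| Arrow | $D(00),D(01),D(10),D(11)$ | Name |
|---|---|---|
| $n\to c$ | 0, 0, 0, 1 | joint complier |
| $c\to n$ | 0, 0, 1, 0 | cross-defier |
| $c\to a$ | 0, 1, 1, 1 | cross-complier |
| $a\to c$ | 1, 0, 1, 1 | cross-defier of type 2 |
| $a\to n$ | 1, 0, 1, 0 | cross-defier of type 3 |
| $n\to a$ | 0, 1, 0, 1 | peer complier |

The first five names are from KLH and the last is from Nibbering and Oosterveen (2025).

A *component* of $H$ is a strongly connected component, that is, a maximal set of mutually reachable types. Every type is reachable from itself.

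**Definition 1.** A type $s$ is a *splice* of $S\subseteq G$ if for every $z$ there is a $t\in S$ with $s(z)=t(z)$. Let $\operatorname{sp}(S)$ be the set of splices of $S$. Let $G^*$ be the union of $\operatorname{sp}(S)$ over the components $S$. Elements of $G^*\setminus G$ are *phantom types*.

For example, the defier is a splice of $\{a,n\}$. It copies $a$ at $z=0$ and $n$ at $z=1$.

**Definition 2.** A *scheme* is a function $\alpha:\mathcal Z\times\mathcal D\to\mathbb R$. It is *proper* on a set of types $F$ if there are weights $w_t\ge0$, not all zero, such that

$$\sum_z\alpha(z,d)\,1\{t(z)=d\}=w_t\,\gamma(d)\qquad\text{for all }t\in F,\ d\in\mathcal D.\tag{1}$$

Fix $e\in\mathbb R^{\mathcal D}$ with $\gamma\cdot e=1$. The IV estimator of a scheme is

$$\hat\theta_\alpha=\frac{\sum_i\alpha(Z_i,D_i)\,Y_i/\pi(Z_i)}{\sum_i\alpha(Z_i,D_i)\,e(D_i)/\pi(Z_i)}.\tag{2}$$

It is truncated to $[-\|\gamma\|_1,\|\gamma\|_1]$ and set to zero if the denominator is not positive. Without spillovers, a scheme proper on $G$ estimates the average effect with weight $w_t$ on type $t$. In the binary model, $\alpha(z,d)=2z-1$ and $e(d)=d$ give the inverse probability weighted Wald estimator.

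## 4 Identification and estimation results

### 4.1 The types that appear in the data

Let $X_1,\dots,X_N$ be fixed attributes in a finite set $\mathcal X$. If outcomes take finitely many values, one can condition on the potential outcomes and include them in $X_i$.

**Theorem 1.** *Let Assumption 1(ii) hold.*

*(a) Under Assumption 2, let $\hat P$ be the empirical distribution of $(X_i,Z_i,D_i)$. There is a random distribution $Q$ on $\mathcal X\times G^*$, with the same $X$-marginal as $\hat P$, such that*

$$E\sum_{x,z,d}\Big|\hat P(x,z,d)-\pi(z)\sum_{s\in G^*}Q(x,s)1\{s(z)=d\}\Big|\le CN^{-1/4}.$$

*(b) Conversely, for each $x$ let $Q(\cdot\mid x)$ be a distribution on $G^*$ with full support. There is a $p>0$ with the following property. For every $N$ and $X_1,\dots,X_N$, one can draw at random a takeup rule satisfying Assumption 2 so that, for all $\mathbf z$ and $\mathbf d$,*

$$P\big(\mathbf D(\mathbf z)=\mathbf d\big)\ \ge\ p\prod_{i=1}^N\sum_{s\in G^*}Q(s\mid X_i)\,1\{s(z_i)=d_i\}.$$

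**Remarks**

1. By part (a), the sample frequencies are close to those of independent units with types in $G^*$. By part (b), coordinated units can imitate any full-support population on $G^*$ exactly, with a probability that does not vanish as $N$ grows. Thus $G^*$ is the relevant set of types for bounds and specification tests as well as for point estimates.

2. The problem cannot be seen in expectations. Since $T_i$ is independent of $Z_i$, the expected frequencies always come from types in $G$. Results that interpret expected moments remain true, but a single experiment need not reveal those moments.

### 4.2 When consistent estimation is possible

**Theorem 2.** *Under Assumptions 1–3, the following hold for every $G$, $H$ and $\gamma$.*

*(a) If some scheme $\alpha$ is proper on $G^*$, then $R_N\le CN^{-1/4}$. If some scheme $\alpha$ is proper on $\operatorname{sp}(G)$, then $R_N\asymp N^{-1/2}$. In each case $\hat\theta_\alpha$ attains the upper bound.*

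*(b) If no scheme is proper on $G^*$, then $R_N\asymp1$.*

**Remarks**

1. The criterion is a finite linear feasibility problem.

2. No model has a minimax error that tends to zero more slowly than $N^{-1/4}$.

3. In part (b), even the sign of the effect cannot be learned. The proof constructs two mixtures of populations that no test separates with vanishing error. All effects exceed a positive constant in one mixture and lie below its negative in the other.

4. Slow rates require far-reaching spillovers. Let $I$ be the expected number of other units whose type changes when a randomly chosen unit's assignment is redrawn. Lemma A.3 shows that any scheme proper on $G$ has error at most $C\sqrt{(1+I)/N}$. Theorem 2 describes what is possible when no bound on $I$ is known.

### 4.3 Exact rates

An arrow $t\to t'$ *exposes* the cell $(z,d)$ if exactly one of $t(z)$ and $t'(z)$ equals $d$.

**Theorem 3** (Interaction effects). *Let Assumptions 1–3 hold, and let $\gamma$ have at least three nonzero entries.*

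*(a) If some scheme is proper on $G$ and vanishes on every exposed cell, then $R_N\asymp N^{-1/2}$.*

*(b) Suppose there is no such scheme, but some scheme is proper on $G$ and vanishes on every cell exposed by an arrow lying on a directed cycle. Then $R_N\asymp N^{-1/4}$.*

*(c) In all other cases $R_N\asymp1$.*

*In cases (a) and (b), the estimator of the stated scheme satisfies $E|\hat\theta_\alpha-\bar\theta|=O(R_N)$, where $\bar\theta=\sum_iw_{T_i}\theta_i/\sum_iw_{T_i}$.*

**Remarks**

1. The theorem covers interactions of every order among any number of treatments. The target $\bar\theta$ is the local average interaction effect for the realized types.

2. To apply the theorem, discard the exposed cells and ask whether the interaction is still identified. Cells exposed only by arrows outside cycles remain usable, at the slower rate.

**Theorem 4** (One treatment). *Let $K=1$, $\mathcal D=\{0,1\}$, $G=\{n,c,a\}$ and $\theta_i=\mu_i(1)-\mu_i(0)$. Under Assumptions 1–3,*

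$$R_N\asymp\begin{cases}N^{-1/2}&\text{if neither of }n,a\text{ is reachable from the other in }H,\\ N^{-1/4}&\text{if exactly one is reachable from the other,}\\ 1&\text{if each is reachable from the other.}\end{cases}$$

*The Wald estimator attains the first two rates.*

**Remarks**

1. The three cases contain 9, 30 and 25 of the 64 graphs. In the first two, the Wald estimator tracks an average effect with nonnegative weights on realized compliers only; see (8).

2. Joint compliers and ordinary cross-defiers, the two patterns in the main text of KLH, give the rate $N^{-1/2}$ even when both are present.

3. The monotonicity condition of Vazquez-Bare (2023) gives the graph $n\to c\to a$ and the rate $N^{-1/4}$. The loss occurs although all spillovers point the same way and no peer's instrument is stronger than one's own.

4. The monotonicity condition in Appendix B of KLH admits every arrow except $n\to a$. It excludes Example 2, but it permits no uniformly consistent estimator in a single group.

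## 5 Application to the $2\times2$ design

Return to Example 1, with $\mathcal Z=\mathcal D=\{00,10,01,11\}$. One-sided noncompliance means that $t(z)\le z$ componentwise. There are 16 such types, which are the compliance profiles of KLH. Four of them describe separate decisions about the two treatments: $t_u(z)=\min(z,u)$, componentwise, for $u\in\{0,1\}^2$. These four satisfy the treatment exclusion restriction of Blackwell (2017).

**Corollary 1.** *Let Assumptions 1–3 hold.*

*(a) Let $G$ be any set of one-sided types containing a type with $t(10)=10$. For the stand-alone effect $\mu_i(10)-\mu_i(00)$, $R_N\asymp N^{-1/2}$ for every graph $H$.*

*(b) Let $G=\{t_{00},t_{10},t_{01},t_{11}\}$. For the interaction effect, $R_N\asymp N^{-1/2}$ if $H$ has no arrows, $R_N\asymp N^{-1/4}$ if it has arrows but no directed cycle, and $R_N\asymp1$ if it has a directed cycle.*

Part (b) grants the restriction that removes the heterogeneity terms from the interaction coefficient in Theorem 3 of KLH. Spillovers across students bring the difficulty back.

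Suppose other students' offers can both create and remove a student's willingness to accept tutoring, so that $t_{00}\rightleftarrows t_{10}$. One splice of these types takes tutoring only when it is offered alone. Another takes it only when it is offered with the financial incentive. These are the cross-defier and the joint complier of KLH. They can appear in the data even though no student responds to her own two offers in either way.

If other offers can only create willingness, the interaction is estimable. Halving the worst-case error then requires on the order of sixteen times the sample, against four times for a stand-alone effect.

## 6 Conclusion

When takeup is coordinated across a whole sample, an IV argument must hold for the splices of mutually reachable types as well as for the types themselves. Under Assumptions 1–3 this condition is necessary and sufficient for consistency. For interactions and for the classical binary model, the spillover graph also determines the exact rate.

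The results have several limits:

- For a comparison of two treatments in a larger model, Theorem 2 settles consistency but in general only places the rate between $N^{-1/2}$ and $N^{-1/4}$.
- The graph does not record which of a peer's instruments causes a change. Nor does it express restrictions that tie a spillover to the peer's own takeup, such as that of Imai, Jiang and Malani (2021). Additional assumptions of either kind may improve the rates.
- The lower bounds concern the worst case, and I have not optimized their constants.

## Appendix A: Technical lemmas

For finitely valued variables $S_i=S_i(\mathbf Z_{-i})$, define

$$I=\frac1N\sum_i\sum_{j\ne i}P(S_i\text{ changes when }Z_j\text{ is replaced by an independent copy}).$$

**Lemma A.1.** *Let Assumption 1(ii) hold.*

*(a) If $g_i$ is a function of $(Z_i,S_i)$ with $|g_i|\le B$ and $E[g_i\mid\mathbf Z_{-i}]=0$, then $E(N^{-1}\sum_ig_i)^2\le B^2(1+2I)/N$.*

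*(b) Under Assumption 2, if $S_i$ is the component containing $T_i$, then $I\le C\sqrt N$.*

*Proof.* (a) The operators $\Delta_jf=f-E[f\mid\mathbf Z_{-j}]$ are commuting orthogonal projections, and $\Delta_ig_i=g_i$. For $i\ne j$,

$$E[g_ig_j]=E[(\Delta_jg_i)(\Delta_ig_j)]\le\tfrac12E(\Delta_jg_i)^2+\tfrac12E(\Delta_ig_j)^2.$$

The term $E(\Delta_jg_i)^2$ is half the mean squared change in $g_i$ when $Z_j$ is redrawn. It is therefore at most $2B^2P(S_i\text{ changes})$. Sum over $i\ne j$ and add the diagonal terms.

(b) Fix $i$ and $t\in G$. Let $f_t$ indicate that $T_i$ is reachable from $t$. By Assumption 2, $f_t$ is nondecreasing in every instrument. Hence

$$\sum_{j\ne i}\sum_kP(f_t\text{ changes when }Z_{jk}\text{ is flipped})=E\Big[f_t\sum_{j\ne i}\sum_k\frac{Z_{jk}-\pi_k}{\pi_k(1-\pi_k)}\Big]\le C\sqrt N$$

by the Cauchy–Schwarz inequality. The indicators $(f_t)_{t\in G}$ determine $S_i$. Redraw $Z_j$ one coordinate at a time and take a union bound. ∎

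**Lemma A.2.** *(a) Suppose (1) holds on $\operatorname{sp}(S)$ with nonnegative weights, not all zero. Then $w_t>0$ for some $t\in S$.*

*(b) Let $\mathcal E$ be a set of cells. If no scheme vanishing on $\mathcal E$ is proper on $F$, there are vectors $v_t\in\mathbb R^{\mathcal D}$ with $\gamma\cdot v_t>0$ for all $t\in F$ and*

$$\sum_{t\in F}v_t(d)\,1\{t(z)=d\}=0\qquad\text{for all }(z,d)\notin\mathcal E.\tag{3}$$

*Proof.* (a) By (1), $w_s=\sum_z\alpha(z,s(z))e(s(z))$. For each $z$ independently, draw $t$ uniformly from $S$ and set $s(z)=t(z)$. Every splice has positive probability, so $E[w_s]>0$. But $E[w_s]$ is the average of $w_t$ over $S$.

(b) Let $V$ be the space of solutions of (3), and let $W=\{(\gamma\cdot v_t)_{t\in F}:v\in V\}$. Gordan's theorem says that a subspace either contains a strictly positive vector or is orthogonal to a nonzero vector $w\ge0$. In the second case $(w_t\gamma)_{t\in F}$ is orthogonal to $V$, so it is a linear combination of the constraints in (3). The coefficients, extended by zero on $\mathcal E$, form a proper scheme. This is excluded by hypothesis. ∎

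**Lemma A.3.** *Let Assumptions 1–3 hold and let $\alpha$ be proper on $G$. Let $S_i(\mathbf Z_{-i})\subseteq G$ contain $T_i$. Suppose (1) holds with nonnegative weights on the splices of every value of every $S_i$. Then*

$$E\operatorname{dist}\big(\hat\theta_\alpha,[\min_i\theta_i,\max_i\theta_i]\big)\le C\sqrt{(1+I)/N}.$$

*Proof.* Replace $S_i$ by $\{T_i\}$ for stable units, which does not increase $I$. For fixed, uniformly bounded vectors $y_i\in\mathbb R^{\mathcal D}$, put

$$\Phi(y)=\frac1N\sum_i\frac{\alpha(Z_i,D_i)y_i(D_i)}{\pi(Z_i)},\qquad f_i(z,S)=\min_{t\in S}\alpha(z,t(z))\,y_i(t(z)).$$

The minimizers at the various $z$ define a splice $s_i$ of $S_i$. By (1), $\sum_zf_i(z,S_i)=w_{s_i}\gamma\cdot y_i$. Apply Lemma A.1(a) to $g_i=f_i(Z_i,S_i)/\pi(Z_i)-\sum_zf_i(z,S_i)$. Since $T_i\in S_i$,

$$\Phi(y)\ge\frac1N\sum_iw_{s_i}\,\gamma\cdot y_i+\xi(y),\qquad E\,\xi(y)^2\le C(1+I)/N.\tag{4}$$

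Divide the numerator and denominator of (2) by $N$, and call them $A$ and $B$. Then $B=\Phi(e)$. By Assumption 1, $A=\Phi(\mu)+\xi_0$ with $E\xi_0^2\le C/N$.

By (4) and Assumption 3, $B\ge b+\xi(e)$, where $b=\rho\max_{t\in G}w_t>0$. Let $\theta_-$ and $\theta_+$ be the smallest and largest effects. The vectors $\mu_i-\theta_-e$ and $\theta_+e-\mu_i$ have nonnegative inner product with $\gamma$. So (4) shows that the negative parts of $A-\theta_-B$ and $\theta_+B-A$ have mean at most $C\sqrt{(1+I)/N}$.

This proves the bound on the event $B\ge b/2$. Its complement has probability at most $E|\xi(e)|/(b/2)$, and the loss is bounded. ∎

## Appendix B: Constructing takeup rules

A *walk* of length $L\ge2$ is a sequence $t_1,\dots,t_L$ in $G$ in which each term equals the next or has an arrow to it. It is *closed* if this also holds from $t_L$ to $t_1$.

In Lemmas B.1–B.3, unit $i$ is given a walk $(t_{i,\ell})_{\ell\le L}$ and a probability kernel $\kappa_i(\ell\mid z)\ge\kappa_0>0$ on the positions $\{1,\dots,L\}$. The aim is to make the unit's position depend statistically on its own instrument, although the position is a function of the other instruments only. Put $\beta=1/(4K)$.

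**Lemma B.1.** *For any set $J$ of units there are random functions $\varphi_i:\mathcal Z^J\to[0,L]$, $i\in J$, with two properties.*

*(i) Changing one unit's instruments changes each $\varphi_i$ by at most $\beta$.*

*(ii) For every $\mathbf z$ and every $\boldsymbol\ell\in\{1,\dots,L\}^J$,*

$$P\big(\varphi_i(\mathbf z)=\ell_i\text{ for all }i\in J\big)\ge p_0\prod_{i\in J}\kappa_i(\ell_i\mid z_i),$$

*where $p_0>0$ depends only on $K$, $L$ and $\kappa_0$.*

*Proof.* Assume $J$ is nonempty. Let $q_{\boldsymbol\ell}(\mathbf z)$ be the product in (ii), and let $W_{\boldsymbol\ell}$ be independent standard exponential variables. Define scores and margins by

$$V_{\boldsymbol\ell}(\mathbf z)=\log\frac{q_{\boldsymbol\ell}(\mathbf z)}{W_{\boldsymbol\ell}},\qquad M_{\boldsymbol\ell}=V_{\boldsymbol\ell}-\max_{\boldsymbol\ell'\ne\boldsymbol\ell}V_{\boldsymbol\ell'}.$$

With $M=2L\log(1/\kappa_0)/\beta$, set

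$$\varphi_i(\mathbf z)=\max_{\boldsymbol\ell}\ \ell_i\min\{1,\,M_{\boldsymbol\ell}(\mathbf z)^+/M\}.$$

Changing one $z_j$ moves each score by at most $\log(1/\kappa_0)$ and each margin by at most twice that amount. This proves (i).

If $M_{\boldsymbol\ell}(\mathbf z)\ge M$, all other margins are negative, so $\varphi_i(\mathbf z)=\ell_i$ for all $i$. Write $q=q_{\boldsymbol\ell}(\mathbf z)$. The event says that an exponential variable of rate $q$ is at most an independent one of rate $\exp(M)(1-q)$. Its probability is

$$\frac{q}{q+\exp(M)(1-q)}\ge\exp(-M)\,q.$$

Take $p_0=\exp(-M)$. ∎

Given $J$, these functions and a real number $x$, define a *base* $b$ and *heights* $h_i$ by

$$b(\mathbf z)=x+\beta\sum_{j\in J}|z_j|,\qquad h_i(\mathbf z_{-i})=(b+\varphi_i)(0,\mathbf z_{-i}),\quad i\in J.$$

Here $(0,\mathbf z_{-i})$ sets all of unit $i$'s own instruments to zero. Switching on one instrument raises $b+\varphi_i$ by an amount in $[0,2\beta]$, and $2K\beta=1/2$. This gives two facts.

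**(H1)** Switching on an instrument of another unit raises $\lfloor h_i\rfloor$ by 0 or 1.

**(H2)** $b(\mathbf z)+\varphi_i(\mathbf z)-\tfrac12\le h_i\le b(\mathbf z)+\varphi_i(\mathbf z)$. In particular, if $b(\mathbf z)\in[k+\tfrac12,k+1)$ for an integer $k$ and $\varphi_i(\mathbf z)=\ell_i$, then $\lfloor h_i\rfloor=k+\ell_i$.

In the next two lemmas, unit $i$ receives a position $\ell_i(\mathbf z_{-i})$ and the type $t_{i,\ell_i(\mathbf z_{-i})}$. A unit with a constant walk is therefore stable.

**Lemma B.2** (Closed walks). *If all walks are closed, there is a random takeup rule satisfying Assumption 2 under which, for every $\mathbf z$, each position vector $\boldsymbol\ell$ has probability at least $\frac{p_0}{2L}\prod_i\kappa_i(\ell_i\mid z_i)$.*

*Proof.* Let $J$ contain all units, and draw $x$ uniformly from $[0,L)$, independently of $\varphi$. Let the position of unit $i$ be $\lfloor h_i\rfloor$ modulo $L$, taken in $\{1,\dots,L\}$. Assumption 2 follows from (H1). With probability $1/(2L)$ the base lies in $[\frac12,1)$ modulo $L$. Now use (H2) and Lemma B.1. ∎

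If the walks are not closed, heights cannot wrap around. I use many overlapping sets $J$, arranged so that with probability bounded away from zero exactly one has its base in the useful range. Let $N\ge2$ and put

$$\delta=N^{-1/4},\qquad\eta(z)=\frac{\delta\exp(\delta\beta|z|)}{1-\delta+\delta\exp(\delta\beta|z|)},\qquad\lambda_m(z)=1-(1-\eta(z))^m.$$

Since $\beta|z|\le1/4$, for all integers $0\le m\le1/(20\delta)$ and all $z,z'$,

$$\delta\le\eta(z)\le\delta+\delta^2\le2\delta,\qquad\lambda_m(z)\le\tfrac1{10},\qquad|\lambda_m(z)-\lambda_m(z')|\le m\delta^2\le\tfrac{\delta}{20}.\tag{5}$$

**Lemma B.3** (Arbitrary walks). *There is a random takeup rule satisfying Assumption 2 under which, for every $\mathbf z$, each position vector $\boldsymbol\ell$ has probability at least*

$$\sum_{0\le m\le1/(20\delta)}\omega_m(\mathbf z)\prod_i\psi_{i,m}(\ell_i\mid z_i),$$

*where*

$$\psi_{i,m}(\ell\mid z)=\lambda_m(z)1\{\ell=L\}+(1-\lambda_m(z))\big[\eta(z)\kappa_i(\ell\mid z)+(1-\eta(z))1\{\ell=1\}\big].$$

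*The numbers $\omega_m(\mathbf z)\ge0$ depend on the walks and kernels only through $L$ and $\kappa_0$. Moreover, $E\sum_m\omega_m(\mathbf Z)$ is bounded below by a positive constant independent of $N$.*

*Proof.* Let $\nu$ be the law of a set that contains each unit independently with probability $\delta$. Draw a Poisson process of *pools* $(J,x)$ with intensity $A\,\nu(J)\,\delta\exp(-\delta x)\,dx$, where $A>0$ is chosen below. Give each pool its own independent functions from Lemma B.1, and hence a base and heights.

The position of unit $i$ is the largest $\lfloor h_i\rfloor$ over pools containing $i$, truncated to $\{1,\dots,L\}$. Almost surely only finitely many pools have $x$ above any given level, so this is well defined. Maxima and truncation preserve (H1), so Assumption 2 holds.

Fix $\mathbf z$ and change variables from $x$ to the base $b$. The intensity becomes

$$\Lambda(\mathbf z)\,\nu_{\mathbf z}(J)\,\delta\exp(-\delta b)\,db,\qquad\Lambda(\mathbf z)=A\prod_j\big(1-\delta+\delta\exp(\delta\beta|z_j|)\big).$$

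Here $\nu_{\mathbf z}$ includes unit $j$ independently with probability $\eta(z_j)$. Thus, given the bases, the member sets are independent draws from $\nu_{\mathbf z}$.

The logarithm of each factor in the product lies in $[0,\delta^2]$. Hence $\operatorname{Var}(\log\Lambda(\mathbf Z))\le N\delta^4/4=1/4$. Choose $A$ so that $E\log\Lambda(\mathbf Z)=-\log(120\delta)$. By Chebyshev's inequality, with probability at least $3/4$,

$$\tfrac1{360}\le\delta\,\Lambda(\mathbf Z)\le\tfrac1{40}.\tag{6}$$

Call a pool *high* if $b>L+1$ and *low* if $b<-L$. By (H2), every member of a high pool has position $L$, and low pools have no effect on positions. Let $\Omega_m$ be the event that there are exactly $m$ high pools and exactly one base in $[-L,L+1]$, and that this base lies in $[\frac12,1)$. Set $\omega_m(\mathbf z)=p_0P(\Omega_m)$.

On $\Omega_m$, unit $i$ belongs to some high pool with probability $\lambda_m(z_i)$, and to the middle pool with probability $\eta(z_i)$. These memberships are mutually independent. Given them, Lemma B.1 and (H2) show that the law of the integer heights in the middle pool dominates $p_0$ times the product of the kernels. Averaging over memberships gives the stated inequality.

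It remains to bound the total mass. Suppose $\mathbf z$ satisfies (6).

- The number of high pools has mean at most $1/(40\delta)$. It is therefore at most $1/(20\delta)$ with probability at least $1/2$.
- The expected number of bases in $[\frac12,1)$ is at least $\exp(-1)/720$.
- The expected number of bases in $[-L,L+1]$ is at most $(2L+1)\exp(L)/40$.

Poisson counts on disjoint intervals are independent. So $\sum_m\omega_m(\mathbf z)$ is bounded below by a positive constant. ∎

The last lemma turns these constructions into lower bounds for all estimators. Consider a fixed finite set of *groups* $g$, including one group for each $t\in G$.

**Lemma B.4.** *Suppose that for every labeling $(g_1,\dots,g_N)$ there is a random takeup rule satisfying Assumption 2, in which units of group $t\in G$ are stable of type $t$, such that*

$$P(\mathbf D(\mathbf z)=\mathbf d)\ge\sum_m\omega_m(\mathbf z)\prod_ir_{g_i,m}(d_i\mid z_i)\qquad\text{for all }\mathbf z,\mathbf d.$$

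*Here the probability kernels $r_{g,m}$ and the weights $\omega_m\ge0$ do not depend on the labeling, and $E\sum_m\omega_m(\mathbf Z)\ge1/C_0$ for a constant $C_0\ge1$.*

*Suppose also that there are scales $\sigma_g\in(0,1]$ and, for each $m$, vectors $u_{g,m}\in\mathbb R^{\mathcal D}$ with*

$$\|u_{g,m}\|_2\le C_0,\qquad\frac{\sigma_g}{C_0}\le\gamma\cdot u_{g,m}\le C_0\sigma_g,\qquad\sum_gu_{g,m}(d)\,r_{g,m}(d\mid z)=0\ \text{ for all }z,d.\tag{7}$$

*Then $R_N\ge C^{-1}\min_g\sigma_g$ for all large $N$.*

*Proof.* Draw labels independently with fixed positive probabilities $q_g$, where $q_t>\rho$ for $t\in G$. This is possible because $\rho|G|<1$. Assumption 3 then fails with probability $o(1)$. Given the labels, draw the takeup rule.

Let $u^\perp$ denote the part of $u$ orthogonal to $\gamma$. Independently for each group, draw $U_g$ uniformly from

$$B_g=\{u:\ \|u^\perp\|_2\le C_0+1,\ \ \sigma_g/(2C_0)\le\gamma\cdot u\le2C_0\sigma_g\}.$$

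These sets are uniformly bounded. Fix a constant $\tau>0$ such that $|\tau U_g(d)/q_g|\le1/2$ always holds. Define two mixtures $P_+$ and $P_-$ by making the potential outcomes independent Bernoulli variables with means $\frac12\pm\tau U_{g_i}(d)/q_{g_i}$.

The entries of $\gamma$ sum to zero. So every effect is at least $\theta_0=\tau\min_g\sigma_g/(2C_0)$ under $P_+$, and at most $-\theta_0$ under $P_-$.

Put $\zeta_m(U;z,d)=\sum_gU_g(d)r_{g,m}(d\mid z)$. Averaging over the labels gives

$$P_\pm(\mathbf d,\mathbf y\mid\mathbf z)\ge\sum_m\omega_m(\mathbf z)\,E_U\prod_i\Big[\tfrac12\sum_gq_gr_{g,m}(d_i\mid z_i)\pm\tau(2y_i-1)\zeta_m(U;z_i,d_i)\Big].$$

Each bracket is a probability mass function in $(d_i,y_i)$. Restrict the $m$th expectation to the event

$$\|(U_g-u_{g,m})^\perp\|_2\le1\quad\text{and}\quad|\gamma\cdot(U_g-u_{g,m})|\le\sigma_g/(2C_0)\quad\text{for all }g.$$

This set lies inside $\prod_gB_g$. Its probability is a positive constant that does not depend on the scales or on $m$. The reflection $U_g\mapsto2u_{g,m}-U_g$ preserves the set and its uniform measure. By (7), the reflection reverses the sign of $\zeta_m$.

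The restricted lower bound is therefore the same for $P_+$ and $P_-$. So the two data distributions share a common part whose mass is at least a constant $p>0$. For any estimator,

$$P_+(\hat\theta\le0)+P_-(\hat\theta>0)\ge p.$$

Either error costs at least $\theta_0$. Discarding the labelings that violate Assumption 3 gives $R_N\ge\theta_0(p/2-o(1))$. ∎

## Appendix C: Proofs of results in the main text

### Proof of Theorem 1

(a) Let $S_i$ be the component of $T_i$. Let $F(x,S,z)$ be the share of units with $(X_i,S_i,Z_i)=(x,S,z)$, and put $F(x,S)=\sum_zF(x,S,z)$. Lemma A.1, applied to $g_i=1\{X_i=x,S_i=S\}(1\{Z_i=z\}-\pi(z))$, gives

$$E|F(x,S,z)-\pi(z)F(x,S)|\le CN^{-1/4}.$$

Let $q(\cdot\mid x,S,z)$ be the empirical law of $D_i$ among these units. It is supported on $\{t(z):t\in S\}$. If there are no such units, choose any law on that set.

Define $Q$ by drawing $(x,S)$ from $F$ and then drawing $s(z)$ from $q(\cdot\mid x,S,z)$, independently over $z$. Then $s\in\operatorname{sp}(S)\subseteq G^*$. The difference in the theorem equals

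$$\sum_S\big[F(x,S,z)-\pi(z)F(x,S)\big]\,q(d\mid x,S,z),$$

which proves (a).

(b) Use one group for each element of $G^*$. Group $t\in G$ has the constant walk at $t$ and the uniform kernel.

For a phantom $s$, choose a component $S$ with $s\in\operatorname{sp}(S)$ and a closed walk $(t_{s,\ell})$ through all of $S$. Repeat terms so that all walks have the same length $L\ge2$. For each $z$, choose a position $\ell_s(z)$ whose type agrees with $s$ at $z$. For $\varepsilon\in(0,1)$, set

$$\kappa_s(\ell\mid z)=(1-\varepsilon)1\{\ell=\ell_s(z)\}+\varepsilon/L.$$

Lemma B.2 gives $P(\mathbf D(\mathbf z)=\mathbf d)\ge\frac{p_0}{2L}\prod_ir_{g_i}(d_i\mid z_i)$. Here $r_t(d\mid z)=1\{t(z)=d\}$ for $t\in G$, and for phantoms

$$r_s(d\mid z)=(1-\varepsilon)1\{s(z)=d\}+\frac\varepsilon L\sum_\ell1\{t_{s,\ell}(z)=d\}.$$

For any scalars or vectors $(v_s)_{s\in G^*}$, define

$$\tilde v_s=\frac{v_s}{1-\varepsilon}\quad(s\notin G),\qquad\tilde v_t=v_t-\frac\varepsilon L\sum_{s\notin G}\ \sum_{\ell:\,t_{s,\ell}=t}\tilde v_s\quad(t\in G).$$

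Summing over $G^*$, we have $\sum_s\tilde v_sr_s(d\mid z)=\sum_sv_s1\{s(z)=d\}$ and $\sum_s\tilde v_s=\sum_sv_s$. Also, $\tilde v\to v$ as $\varepsilon\to0$.

Take $v_s=Q(s\mid x)$. For small $\varepsilon$, full support makes $\tilde v$ a probability vector for every $x$. Draw the group of each unit independently from the vector for $X_i$. Averaging the bound over the groups proves (b). ∎

### Proof of Theorem 2

First, $R_N\ge C^{-1}N^{-1/2}$ in every model for large $N$. Fix a rule without spillovers that satisfies Assumption 3. Let the outcomes be Bernoulli with means $\frac12\pm\gamma(d)/(4\|\gamma\|_\infty\sqrt N)$. The two populations have constant effects of opposite sign and order $N^{-1/2}$. The Kullback–Leibler divergence $\mathrm{KL}$ between their data distributions is bounded. The two error probabilities of any test sum to at least $\frac12\exp(-\mathrm{KL})$ (Tsybakov 2009, Lemma 2.6), which gives the claim.

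(a) By Lemma A.2(a), a scheme proper on $G^*$ or on $\operatorname{sp}(G)$ is proper on $G$. In the first case, apply Lemma A.3 with $S_i$ the component of $T_i$, and use Lemma A.1(b). In the second, apply it with $S_i=G$, so that $I=0$.

(b) Take $(v_s)_{s\in G^*}$ from Lemma A.2(b) with $F=G^*$ and $\mathcal E$ empty. Use the groups and the rule from the proof of Theorem 1(b). For small $\varepsilon$, $\gamma\cdot\tilde v_s>0$ for all $s$. Moreover, $\sum_s\tilde v_s(d)r_s(d\mid z)=0$ by (3). Lemma B.4 applies with a single value of $m$, with $u_s=\tilde v_s$ and with all scales equal to one. Finally, $R_N\le\|\gamma\|_1$ by using the estimator zero. ∎

### Proof of Theorem 3

*Upper bounds.* Let $S\subseteq G$ be connected by arrows, ignoring their direction, and suppose $\alpha$ vanishes on the cells these arrows expose. Suppose the types in $S$ disagree at $z$, and take any $t\in S$. Along a path from $t$ to a type with a different value at $z$, some arrow exposes $(z,t(z))$. So $\alpha(z,t(z))=0$. It follows that, for all $z$ and $d$, the quantity $\alpha(z,d)1\{s(z)=d\}$ is the same for all $s\in\operatorname{sp}(S)$.

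In case (a), let $S_i$ be the connected component of $T_i$ in the undirected version of $H$. It is constant by Assumption 2, so $I=0$. In case (b), let $S_i$ be the strongly connected component. All arrows within it lie on cycles, and $I\le C\sqrt N$.

In both cases, (4) holds with equality and $w_{s_i}=w_{T_i}$. So the quantities $A$ and $B$ in the proof of Lemma A.3 are within $C\sqrt{(1+I)/N}$, in $L^2$, of $N^{-1}\sum_iw_{T_i}\theta_i$ and $N^{-1}\sum_iw_{T_i}$, respectively. The latter is at least $b=\rho\max_tw_t>0$. Splitting on the event $B\ge b/2$ as before gives the stated upper bounds for $E|\hat\theta_\alpha-\bar\theta|$. Since $\bar\theta$ lies in the range of the effects, they also bound $R_N$. The lower bound in (a) was proved under Theorem 2.

*Case (c).* Suppose $\alpha$ is proper on $G^*$, and hence on $G$. Let $t\to t'$ lie on a cycle, with $t(z)\ne t'(z)$. Let $s$ equal $t'$ at $z$ and $t$ elsewhere. Then $s\in G^*$.

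Subtract (1) for $t$ from (1) for $s$. The left side has entry $\alpha(z,t'(z))$ at $t'(z)$, entry $-\alpha(z,t(z))$ at $t(z)$, and zeros elsewhere. It is a multiple of $\gamma$, which has at least three nonzero entries. So it is zero. Thus $\alpha$ vanishes on all cells exposed by arrows on cycles, which is impossible in case (c). Theorem 2(b) applies.

*Lower bound in (b).* Let $\mathcal E$ be the set of all exposed cells, and take $(v_t)_{t\in G}$ from Lemma A.2(b). For each cell $x=(z_x,d_x)\in\mathcal E$, choose an arrow $t_x\to t_x'$ that exposes it. In addition to the stable groups, which have constant walks and uniform kernels, form two groups $x+$ and $x-$. Both have the walk $(t_x,t_x')$, with kernels

$$\kappa_{x\pm}(2\mid z)=\tfrac12\pm\tfrac141\{z=z_x\}.$$

Apply Lemma B.3, and let $r_{g,m}$ be the takeup kernel induced by the position kernel $\psi$ of group $g$. Then

$$r_{x+,m}(d\mid z)-r_{x-,m}(d\mid z)=b_{x,m}\,1\{z=z_x\}\big(1\{t'_x(z)=d\}-1\{t_x(z)=d\}\big).$$

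By (5), $b_{x,m}=\frac12(1-\lambda_m(z_x))\eta(z_x)$ lies in $[\delta/3,\delta]$.

Choose $y_x\in\mathbb R^{\mathcal D}$ such that

$$y_x(d)\big(1\{t'_x(z_x)=d\}-1\{t_x(z_x)=d\}\big)=1\{d=d_x\}\ \text{ for all }d,\qquad\gamma\cdot y_x=0.$$

The first condition fixes two entries of $y_x$. The second can be met at a third entry where $\gamma$ is nonzero.

Let $k_t$ be the number of cells $x$ with $t_x=t$. For a small constant $\varepsilon>0$, the vectors

$$u^0_{x\pm}=\delta\varepsilon\gamma,\qquad u^0_t=\delta(v_t-2\varepsilon k_t\gamma)$$

all have $\gamma\cdot u^0_g$ equal to a positive constant times $\delta$.

Put $\zeta^0_m(z,d)=\sum_gu^0_g(d)r_{g,m}(d\mid z)$. On an unexposed cell, $r_{x\pm,m}(d\mid z)=1\{t_x(z)=d\}$, so $\zeta_m^0=0$ there by (3). On exposed cells, $|\zeta_m^0|\le C\delta$. Now set

$$u_{t,m}=u^0_t,\qquad u_{x\pm,m}=u^0_{x\pm}\mp\frac{\zeta^0_m(x)}{b_{x,m}}\,y_x.$$

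These vectors are bounded, and their inner products with $\gamma$ are unchanged. The correction for $x$ cancels $\zeta^0_m$ at $x$ and affects no other cell. So (7) holds with every scale equal to $\delta$. Lemma B.4 gives $R_N\ge C^{-1}N^{-1/4}$. ∎

### Proof of Theorem 4

The Wald scheme is proper on $G$, with $w_c=1$ and $w_n=w_a=0$. A subset of $G$ that does not contain both $n$ and $a$ has no splices outside itself.

*Neither is reachable from the other.* Suppose some unit takes both types $n$ and $a$. Its type when all other instruments are off can reach both, so it is $c$. Its type when all are on is reachable from both, so it is also $c$. Then $a$ is reachable from $n$ through $c$, a contradiction.

Each unit's types therefore lie in $\{n,c\}$ or in $\{c,a\}$. Lemma A.3 applies with constant $S_i$ and gives the rate $N^{-1/2}$. The matching lower bound was proved under Theorem 2.

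*Each is reachable from the other.* Now $G^*$ contains the defier $f$. In (1), $w_n=w_a=0$, because each of these types misses one treatment. At $d=1$, equation (1) gives

$$w_c+w_f=\alpha(1,1)+\alpha(0,1)=w_a=0.$$

So no scheme is proper on $G^*$, and Theorem 2(b) applies.

*Exactly one is reachable from the other.* Here $G^*=G$, so Theorem 2(a) gives the upper bound.

For the lower bound, use the three stable groups and one further group $*$. Its walk is a shortest directed path between $n$ and $a$, so $L\le3$. Its kernel puts mass $0.9$ on $a$ when $z=0$ and mass $0.9$ on $n$ when $z=1$. The remaining mass is spread equally over the other positions.

Apply Lemma B.3, and let $x_z=r_{*,m}(1\mid z)$. If the walk runs from $n$ to $a$, then

$$x_z=\lambda_m(z)+(1-\lambda_m(z))\,\eta(z)\,k_z,\qquad k_0\ge0.9,\quad k_1\le0.1,$$

where $k_z$ is the probability of takeup under the kernel at $z$. If the walk runs from $a$ to $n$, the same formula holds for $1-x_z$ with $1-k_z$ in place of $k_z$. In either case, (5) shows that $\Delta=x_0-x_1$ satisfies

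$$\delta/2\le(0.81-0.2-0.05)\,\delta\le\Delta\le3\delta.$$

Write vectors as $(u(0),u(1))$ and set

$$u_*=(-1,1),\qquad u_a=(-x_0-1,\,-x_0),\qquad u_n=(1-x_1,\,2-x_1),\qquad u_c=(-\Delta,\Delta).$$

The four sums in (7) are

| | $z=0$ | $z=1$ |
|---|---|---|
| $d=1$ | $x_0-x_0$ | $x_1-x_0+\Delta$ |
| $d=0$ | $-(1-x_0)+(1-x_1)-\Delta$ | $-(1-x_1)+(1-x_1)$ |

and all vanish. The inner products with $\gamma$ are $2$, $1$, $1$ and $2\Delta$. Lemma B.4, with $\sigma_c=\delta$ and the other scales equal to one, gives $R_N\ge C^{-1}N^{-1/4}$.

Finally, consider the weights mentioned in Remark 1. In the two consistent cases, let $\chi_i=1\{a\in S_i\}$, with $S_i$ as used in Lemma A.3. Then $D_i=\chi_i$ unless $T_i=c$ and $Z_i\ne\chi_i$. Therefore

$$\Phi(y)=\frac1N\sum_i\frac{1\{T_i=c,\ Z_i\ne\chi_i\}}{\pi(Z_i)}\,\gamma\cdot y_i+\frac1N\sum_i\frac{2Z_i-1}{\pi(Z_i)}\,y_i(\chi_i).\tag{8}$$

By Lemma A.1, the last term is of order at most $N^{-1/2}$ or $N^{-1/4}$ in $L^2$, respectively. Taking $y=\mu$ and $y=e$ gives the same nonnegative weights in the numerator and the denominator. ∎

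### Proof of Corollary 1

(a) Splices of one-sided types are one-sided. Take $\alpha(10,d)=1$ and $\alpha(00,d)=-1$ for all $d$, and $\alpha=0$ elsewhere. This scheme is proper on $\operatorname{sp}(G)$, with $w_s=1\{s(10)=10\}$. Apply Theorem 2(a).

(b) Only $t_{11}$ ever takes treatment $11$, so a proper scheme gives weight zero to the other three types. Normalize the weight of $t_{11}$ to one. Equation (1) then gives, in turn:

- for $t_{11}$, $\alpha(z,z)=\gamma(z)$ for all $z$;
- for $t_{10}$, $\alpha(11,10)=1$ and $\alpha(01,00)=-1$;
- for $t_{01}$, $\alpha(11,01)=1$ and $\alpha(10,00)=-1$;
- for $t_{00}$, $\alpha(11,00)=1$.

These values do satisfy (1). So a proper scheme exists, and every proper scheme is nonzero on all nine cells with $d\le z$. Every arrow exposes at least one of these cells. The three cases now follow from Theorem 3. ∎
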